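# Almost Global Synchronization of Piecewise-Smooth Mechanical Networks and the Arithmetic of Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when linear diffusive coupling alone synchronizes piecewise-smooth agents from almost every initial condition. We consider damped mechanical agents on connected undirected graphs, with a confining potential that is locally a minimum or a maximum of smooth functions with distinct gradients. Strong coupling succeeds unless the number $N$ of agents is *resonant*, meaning that $N$ one-sided forces at a switching point, not all equal, add up to zero. Almost every constant bias removes all resonances. For quadratic wells of equal stiffness we give explicit gains and, under a sign condition, a converse on complete graphs. The sets of resonant sizes of such wells are exactly the finite unions of additive semigroups in $\{2,3,\dots\}$. For the symmetric bistable relay with strong full-state coupling, every network of odd size synchronizes almost globally, no path of even length does, and deciding the even case on weighted graphs is coNP-hard.

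## I. Introduction

Relays and snap-through mechanisms are commonly modelled as *piecewise-smooth* (*PWS*) systems [1]. Networks of such systems are hard to synchronize, because two agents on opposite sides of a switching surface feel different forces however close they are. With linear diffusive coupling, asymptotic bounds on the synchronization error are given in [2], and local stability of synchronous periodic orbits is studied in [3], [4]. Complete global synchronization is obtained in [5], [6] under the QUAD condition, a one-sided Lipschitz bound, or variants of it. For non-QUAD agents, Coraggio, DeLellis, Hogan and di Bernardo [6] proposed a second, discontinuous coupling layer. In [7] this was proved to give global synchronization when both layers are connected and strong enough.

One motivation offered in [6] for the second layer is a path of ten bistable agents

$$\ddot q+\dot q+q=\operatorname{sign}(q),\tag{1}$$

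five started in each well. In simulations, diffusion alone synchronizes them at no gain. We ask whether this is a property of the agent or of the number ten. It is a property of the number: with nine or eleven agents, strong diffusion synchronizes almost every initial condition on every connected graph.

The closest work we know is by Villani and Scardovi [8], on bistable compartments with Lipschitz nonlinearities. Their synchronization threshold on general graphs diverges with the Lipschitz constant. For complete graphs and a continuous piecewise-affine nonlinearity, they compute the gains, always finite, at which stable two-cluster equilibria disappear, and they observe almost global synchronization numerically. Our complete-graph calculation in Corollary 2 is the discontinuous counterpart of their Theorem V.1. Arithmetic structure in a synchronization basin has also been found, by a different mechanism, for pulse-coupled oscillators [9].

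*Main contributions.* For the damped mechanical agents of Assumption 1, which need not be QUAD, we prove almost global synchronization by strong linear coupling on every connected undirected graph of non-resonant size. In contrast with [2], the error tends to zero. In contrast with [7], which covers more agents and all initial conditions, no discontinuous layer is used. The mechanism is that Filippov's convention admits every convex combination of the one-sided forces, whereas $N$ agents lying off the switching surfaces produce only weights that are multiples of $1/N$. For quadratic wells of equal stiffness, we then give explicit gains, prove a converse under a sign condition, and determine which sets of sizes can be resonant.

Section II states the problem and Section III contains the preliminary lemmas. Section IV gives the main results, Section V studies the role of the graph for even networks of relays, and Section VI concludes.

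## II. Network model

We consider $N\ge2$ agents with states $x_i=(q_i,v_i)\in\mathbb R^d\times\mathbb R^d$ and dynamics

$$\dot x_i=\begin{bmatrix}v_i\\-av_i-\nabla U(q_i)\end{bmatrix}-c\sum_{j=1}^N L_{ij}\Gamma x_j,\qquad \Gamma=\begin{bmatrix}\gamma_1&0\\ \gamma_2&\gamma_3\end{bmatrix}\otimes I_d.\tag{2}$$

Here $a>0$, $c\ge0$, $\gamma_1,\gamma_2,\gamma_3\ge0$ and $\gamma_1+\gamma_2>0$. This includes full-state coupling, $\Gamma=I$, and coupling by springs alone. The matrix $L$ is the Laplacian of a connected undirected graph with positive weights. Named graphs, such as paths, have unit weights, and the length of a path is its number of nodes. The force $-\nabla U$ may be discontinuous, and solutions are understood in the sense of Filippov [10].

**Definition 1 (Almost global synchronizability).** Network (2) is *almost globally synchronizable* (*AGS*) if, for all initial conditions outside a Lebesgue null set, every solution satisfies $\|x_i(t)-x_j(t)\|\to0$ for all $i,j$.

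Let $q$ be the stack of the positions, and define

$$\kappa(\lambda)\triangleq(a\gamma_1+\gamma_2)\lambda+\gamma_1\gamma_3\lambda^2,\quad K\triangleq\kappa(cL)\otimes I_d,\quad D\triangleq[aI_N+c(\gamma_1+\gamma_3)L]\otimes I_d.$$

The invertible linear substitution $v=\dot q+c\gamma_1(L\otimes I_d)q$ turns (2) into

$$\ddot q+D\dot q=-\nabla W(q),\qquad W(q)\triangleq\tfrac12q^{\mathsf T}Kq+\sum_iU(q_i).\tag{3}$$

We measure the coupling by $\kappa_2\triangleq\kappa(c\lambda_2(L))$, which increases to infinity with $c$.

*Notation.* $\lambda_2(L)$ is the smallest positive eigenvalue of $L$; $L^+$ is its pseudoinverse; $\mathbf 1$ is the vector of ones; $\mu_{\rm L}$ is Lebesgue measure; $\|\cdot\|$ is the Euclidean norm. For a stack $q$, the average of its blocks is $\bar q$, and $\tilde q\triangleq q-\mathbf 1\otimes\bar q$. Note that $q^{\mathsf T}Kq\ge\kappa_2\|\tilde q\|^2$.

## III. Mathematical preliminaries

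**Assumption 1.**

- $\mathbb R^d$ is covered by a fixed countable family of open balls, called *charts*. On a neighbourhood of the closure of each chart, $U$ is either the minimum (*ridge chart*) or the maximum (*valley chart*) of finitely many *pieces* $U_k$. On that neighbourhood the pieces have Lipschitz gradients, and $\nabla U_k(p)\ne\nabla U_l(p)$ for all $p$ and all $k\ne l$.
- There are $\beta_1,\beta_2>0$ such that $p^{\mathsf T}u\ge\beta_1\|p\|^2-\beta_2$ for all $p\in\mathbb R^d$ and $u\in\partial U(p)$.

Here a piece is *active* at $p$ if $U_k(p)=U(p)$, and $\partial U(p)$ is the convex hull of the gradients of the active pieces. This is the Filippov set of $\nabla U$ [11]. Thus (3) means $-\ddot q-D\dot q\in\partial W(q)\triangleq Kq+\prod_i\partial U(q_i)$ for almost all $t$.

**Definition 2 (Resonance).** A *resonance of size $N$* consists of a point $p$ in a ridge chart and pieces $U_{\sigma_1},\dots,U_{\sigma_N}$ of that chart, active at $p$ and not all the same, such that

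$$\sum_{i=1}^N\nabla U_{\sigma_i}(p)=0.\tag{4}$$

If one exists, $N$ is *resonant*.

For (1), the only switching point is $p=0$ and the one-sided forces there are $\pm1$. The resonant sizes are therefore the even ones.

Assumption 1 is in force in the next three lemmas. The first is the usual energy argument.

**Lemma 1.** *Every solution of (3) is bounded and has $\dot q\to0$. Every limit point $q^*$ of $q(t)$ satisfies $0\in\partial W(q^*)$ and*

$$\kappa_2\|\tilde q^*\|^2+\beta_1\|q^*\|^2\le N\beta_2.\tag{5}$$

*If $\tilde q^*=0$ for all limit points, the solution synchronizes.*

*Proof.* Let $p(t)$ be a $C^1$ curve, and let $t$ be a time at which the locally Lipschitz function $U(p(\cdot))$ is differentiable. For each piece active at $p(t)$, the function $(U_k-U)(p(\cdot))$ has a local extremum at $t$. Hence $\frac{d}{dt}U(p)=u^{\mathsf T}\dot p$ for every $u\in\partial U(p)$.

Along rays, this identity and Assumption 1 give $U(p)\to\infty$ as $\|p\|\to\infty$. Along solutions, the energy $E\triangleq\frac12\|\dot q\|^2+W(q)$ satisfies $\dot E=-\dot q^{\mathsf T}D\dot q\le-a\|\dot q\|^2$ almost everywhere. So solutions are bounded, $\dot q$ is square integrable, and $\ddot q$ is essentially bounded. It follows that $\dot q\to0$.

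If $t_n\to\infty$ and $q(t_n)\to q^*$, then $q\to q^*$ uniformly on $[t_n,t_n+1]$. The average of $-\ddot q-D\dot q$ over this interval tends to zero. Since $\partial W$ is upper semicontinuous with compact convex values, $0\in\partial W(q^*)$. Taking the scalar product with $q^*$ gives (5). The last claim follows from $v=\dot q+c\gamma_1(L\otimes I_d)\tilde q$. ∎

Unsynchronized Filippov equilibria may exist at every gain, even for non-resonant $N$ (see Theorem 4), and the stable manifold theorem does not apply to those on switching surfaces. The next two lemmas take its place.

Call a solution *transversal* if $\frac{d}{dt}h(q_i(t))\ne0$ whenever $q_i(t)$ lies in a chart and a difference $h=U_k-U_l$, $k\ne l$, of pieces of that chart vanishes at $q_i(t)$. The volume argument below follows an idea of Aizenman [12].

**Lemma 2.** *For almost every initial condition, the solution of (3) is unique and transversal.*

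*Proof.* Write $z=(q,\dot q)$ and fix a compact, forward invariant set $\mathcal K=\{E\le E_0\}$. Fix any finite family of charts covering all the positions $q_i$ that occur in $\mathcal K$. Let $T$ be the set of $z\in\mathcal K$ such that, for some $i$, some chart $B$ of the family and some difference $h$ of its pieces,

$$q_i\in\overline B,\qquad h(q_i)=0,\qquad\nabla h(q_i)^{\mathsf T}\dot q_i=0.$$

The set $T$ is compact. At each point of its open $\varepsilon$-neighbourhood $T_\varepsilon$, one of finitely many pairs $h(q_i)$, $\nabla h(q_i)^{\mathsf T}\dot q_i$ is $O(\varepsilon)$. Since $\|\nabla h\|$ is bounded away from zero near $\overline B$, integrating first in $\dot q_i$ and then in $q_i$ gives $\mu_{\rm L}(T_\varepsilon)=O(\varepsilon^2)$.

Let $z\in\mathcal K\setminus T$, and choose for each $i$ a chart of the family containing $q_i$. Along any solution from $z$, the positions are $C^1$. So, for small $t>0$, each $h(q_i(t))$ is nonzero, with a sign determined by $z$. All solutions from $z$ therefore initially solve the same Lipschitz equation. Consequently the solution $\phi_t(z)$ is unique up to the first time $\tau(z)\in(0,\infty]$ at which it meets $T$. Limits of solutions are solutions, so $\tau$ is lower semicontinuous and $\phi$ is continuous on $\{t<\tau(z)\}$. In particular, the sets below are measurable.

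Replace $W$ by its mollification at scale $\eta$. The resulting smooth flow $\phi^\eta_t$ has Jacobian determinant $e^{-t\operatorname{tr}D}$. Its trajectories from $\mathcal K$ are bounded uniformly for $\eta\le1$, by the energy inequality. Their limits as $\eta\to0$ are Filippov solutions [10, §§7–8]. Hence $\phi_t^\eta(z)\to\phi_t(z)$ for $t<\tau(z)$, and Fatou's lemma gives

$$\mu_{\rm L}\{z\in\mathcal K\setminus T:\ t<\tau(z),\ \phi_t(z)\in T_\varepsilon\}\le e^{t\operatorname{tr}D}\mu_{\rm L}(T_\varepsilon).$$

Fix $t_1>0$, let $C$ bound $\|\dot z\|$ on $\mathcal K$, and set $A_\varepsilon\triangleq\{z\in\mathcal K\setminus T_\varepsilon:\tau(z)\le t_1\}$. A solution from $A_\varepsilon$ spends a time of at least $\varepsilon/C$ in $T_\varepsilon$ before reaching $T$. Integrating the last inequality over $[0,t_1]$ yields

$$\frac\varepsilon C\,\mu_{\rm L}(A_\varepsilon)\le t_1e^{t_1\operatorname{tr}D}\mu_{\rm L}(T_\varepsilon)=O(\varepsilon^2).$$

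The sets $A_\varepsilon$ grow as $\varepsilon\downarrow0$, so they are all null, as is $T$. A countable union over $t_1$, $E_0$ and the finite families of charts completes the proof. ∎

Transversal solutions cannot balance on a ridge by switching rapidly. A related avoidance result, for stochastic subgradient descent, is proved in [13]; here there is no noise.

**Lemma 3.** *Let $q^*$ be a limit point of a transversal solution, with all the $q_i^*$ in one ridge chart. Then there are pieces $U_{\sigma_i}$, active at $q_i^*$, such that*

$$(Kq^*)_i+\nabla U_{\sigma_i}(q_i^*)=0,\qquad i=1,\dots,N.\tag{6}$$

*Proof.* Near $q^*$ we have $W=\min_\sigma W_\sigma$, where $W_\sigma(q)\triangleq\frac12q^{\mathsf T}Kq+\sum_iU_{\sigma_i}(q_i)$. Take intervals $J_n=[t_n,t_n+1]$ on which $q\to q^*$ and $\dot q\to0$ uniformly.

For large $n$, transversality implies that a unique $\sigma(t)$ is active at all but finitely many times in $J_n$, and that it is constant between those times. Set $\omega(t)\triangleq W(q(t))$. Between those times, $\dot\omega=\nabla W_\sigma^{\mathsf T}\dot q$ is Lipschitz, and (3) gives

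$$\ddot\omega\le C\|\dot q\|^2-\nabla W_\sigma^{\mathsf T}D\dot q-\|\nabla W_\sigma\|^2,$$

where $C$ is a Lipschitz constant for all the $\nabla W_\sigma$. As $\omega$ is a minimum of $C^1$ functions, every jump of $\dot\omega$ is downward. Therefore

$$\int_{J_n}\|\nabla W_{\sigma(t)}(q(t))\|^2\,dt\le\dot\omega(t_n^+)-\dot\omega((t_n+1)^-)+o(1)=o(1).$$

So there are $t_n'\in J_n$ with $\nabla W_{\sigma(t'_n)}(q(t_n'))\to0$. Along a subsequence $\sigma(t_n')$ is constant, and passing to the limit proves the claim. ∎

## IV. Convergence analysis

Theorem 1 gives a sufficient condition for all the potentials of Assumption 1. For quadratic wells, Theorem 2 adds explicit gains and a converse, and Theorem 3 describes the possible sets of resonant sizes.

### A. General potentials

**Theorem 1.** *Consider (2) and assume that*

- *$U$ verifies Assumption 1;*
- *$N$ is not resonant.*

*Then there is a finite $\kappa^*$, depending only on $U$ and $N$, such that the network is AGS if $\kappa_2>\kappa^*$.*

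*Proof.* Otherwise there is a sequence of networks of size $N$ that are not AGS and have $\kappa_2\to\infty$. By Lemmas 1 and 2, each has a transversal solution with a limit point $q^*$ such that $\tilde q^*\ne0$. By (5), along a subsequence all the $q_i^*$ converge to one point $p$.

Fix a chart containing $p$, and let $\ell$ be a Lipschitz constant for the gradients of its pieces. Put $u_i\triangleq-(Kq^*)_i\in\partial U(q_i^*)$, so that $\sum_iu_i=0$. We claim that, along a further subsequence,

$$(q_i^*-q_j^*)^{\mathsf T}(u_i-u_j)\ge-\ell\|q_i^*-q_j^*\|^2\qquad\text{for all }i,j.\tag{7}$$

In a valley chart, $U+\frac\ell2\|\cdot\|^2$ is a maximum of convex functions. Its subdifferential is monotone, which is (7).

In a ridge chart, Lemma 3 gives $u_i=\nabla U_{\sigma_i}(q_i^*)$, and we may assume that $\sigma$ is the same along the sequence. In the limit, all the $U_{\sigma_i}$ are active at $p$ and (4) holds. Since $N$ is not resonant, all the $\sigma_i$ coincide, and (7) follows from the Lipschitz bound for that piece.

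Summing (7) over $i<j$ and dividing by $N$ gives $(\tilde q^*)^{\mathsf T}u\ge-\ell\|\tilde q^*\|^2$. Hence

$$\kappa_2\|\tilde q^*\|^2\le(q^*)^{\mathsf T}Kq^*=-(\tilde q^*)^{\mathsf T}u\le\ell\|\tilde q^*\|^2,$$

which is impossible once $\kappa_2>\ell$. ∎

**Corollary 1.** *Let $U$ verify Assumption 1, and add the same constant force $b\in\mathbb R^d$ to every agent. For almost every $b$, every network (2), of any size, is AGS for all sufficiently large $c$.*

*Proof.* The potential $U(p)-b^{\mathsf T}p$ verifies Assumption 1 with the same charts. A resonance requires $b=\frac1N\sum_i\nabla U_{\sigma_i}(p)$, with $p$ on a hypersurface $\{U_k=U_l\}$. For each chart, $N$ and $\sigma$, such $b$ lie in a Lipschitz image of a null subset of $\mathbb R^d$, which is null. There are countably many choices, and Theorem 1 applies to all other $b$. ∎

### B. Quadratic wells

Now let

$$U=\min_{1\le k\le m}U_k,\qquad U_k(p)=\tfrac12\|p-w_k\|^2+\theta_k,\tag{8}$$

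with $m\ge2$ distinct centres $w_k\in\mathbb R^d$. Assumption 1 holds, with ridge charts only.

For $\sigma\in\{1,\dots,m\}^N$, let $w_\sigma$ be the stack of the $w_{\sigma_i}$. A resonance is then a nonconstant $\sigma$ all of whose pieces are active at the centroid $p=\bar w_\sigma$. We call it *outward* if

$$(w_k-w_l)^{\mathsf T}(w_k-p)>0\tag{9}$$

whenever $k$ occurs in $\sigma$ and $l\ne k$ is active at $p$. This is automatic if only two pieces are active at $p$, since $p$ lies strictly between their centres. It is also automatic if all the $\theta_k$ are equal, since the left side of (9) is then $\frac12\|w_k-w_l\|^2$.

Equation (6) has the single solution $q^\sigma\triangleq(I+K)^{-1}w_\sigma$. We call $\sigma$ *feasible* if $U_{\sigma_i}$ is active at $q_i^\sigma$ for every $i$, and *strictly feasible* if it is always the only active piece.

**Lemma 4.** *Consider (2) with (8). If no nonconstant $\sigma$ is feasible, the network is AGS. If a nonconstant $\sigma$ is strictly feasible, the network has an exponentially stable unsynchronized equilibrium, and so is not AGS.*

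*Proof.* A constant $\sigma$ has $\tilde q^\sigma=0$, so the first claim follows from Lemmas 1–3. In the second case the $q_i^\sigma$ are not all equal, as their active pieces differ. Near $q^\sigma$, (3) reads $\ddot q+D\dot q+(I+K)(q-q^\sigma)=0$, with $D$ and $I+K$ positive definite. ∎

Define

$$\rho_N\triangleq\min_{\sigma\text{ nonconstant}}\frac{\sum_i[U_{\sigma_i}(\bar w_\sigma)-U(\bar w_\sigma)]}{\|\tilde w_\sigma\|^2}.\tag{10}$$

Every term in the numerator is nonnegative, so $\rho_N>0$ exactly when $N$ is not resonant.

**Theorem 2.** *Consider (2) with (8).*

*(i) If $N$ is not resonant, the network is AGS whenever $\kappa_2>1/\rho_N-1$.*

*(ii) If there is an outward resonance of size $N$, the complete graph has an exponentially stable unsynchronized equilibrium for all sufficiently large $c$.*

*Hence, when all resonances are outward, every connected graph on $N$ nodes is AGS for all large $c$ if and only if $N$ is not resonant.*

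*Proof.* (i) Let $\sigma$ be nonconstant and feasible, put $p=\bar w_\sigma=\bar q^\sigma$, and let $U_l$ be active at $p$. Differences of pieces are affine, so

$$0\ge U_{\sigma_i}(q_i^\sigma)-U_l(q_i^\sigma)=U_{\sigma_i}(p)-U(p)-(w_{\sigma_i}-w_l)^{\mathsf T}(q_i^\sigma-p).$$

Summing over $i$ and using $\sum_i(q_i^\sigma-p)=0$, we get

$$\rho_N\|\tilde w_\sigma\|^2\le\tilde w_\sigma^{\mathsf T}(I+K)^{-1}\tilde w_\sigma\le\frac{\|\tilde w_\sigma\|^2}{1+\kappa_2}.$$

This contradicts the hypothesis, and Lemma 4 applies.

(ii) Let $\sigma$ be an outward resonance at $p$. On the complete graph,

$$q_i^\sigma=p+g\,(w_{\sigma_i}-p),\qquad g\triangleq1/(1+\kappa_2).\tag{11}$$

For $k=\sigma_i$ and $l\ne k$,

$$U_l(q_i^\sigma)-U_k(q_i^\sigma)=U_l(p)-U(p)+g\,(w_k-w_l)^{\mathsf T}(w_k-p).$$

If $U_l$ is active at $p$, this is positive by (9). Otherwise it is positive for small $g$. So $\sigma$ is strictly feasible for large $c$. ∎

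Below, a *semigroup* is a nonempty subset of $\{2,3,\dots\}$ closed under addition. Every such set is finitely generated.

**Theorem 3.** *A set is the set of resonant sizes of some potential (8), in some dimension $d$, if and only if it is a finite, possibly empty, union of semigroups. Moreover, the potential can be chosen so that all its resonances are outward.*

*Proof.* *Necessity.* The point $p$ of a resonance lies in the affine hull of the centres used, and the corresponding pieces agree at $p$. If $p'$ has the same two properties, then $p-p'$ is both spanned by and orthogonal to the differences of those centres, so $p=p'$. Thus only finitely many points carry resonances. At a fixed point, two resonances can be concatenated, so their sizes form a semigroup.

*Sufficiency.* For the empty set, take the relay of Corollary 2 below with irrational $\theta$. Next, let $S$ be one semigroup, generated by $\nu_1,\dots,\nu_d\ge2$. With $e_j$ the standard basis of $\mathbb R^d$, take the $2d$ centres

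$$(\nu_j-1)\,\pi^{j/2}e_j,\qquad-\pi^{j/2}e_j,\qquad j=1,\dots,d,$$

and set $\theta_k=-\frac12\|w_k\|^2$. Then $U_k(p)=\frac12\|p\|^2-w_k^{\mathsf T}p$.

At $p=0$ all pieces are active. The centroid vanishes exactly when, on each axis $j$, the negative centre is used $\nu_j-1$ times as often as the positive one. The sizes of the resonances at $0$ are therefore the elements of $S$. These resonances are outward, since $w_k^{\mathsf T}w_l\le0$ for $k\ne l$.

At $p\ne0$ we have $M\triangleq\max_kw_k^{\mathsf T}p>0$, so the active centres lie on different axes. A resonance using $w_k$ exactly $n_k>0$ times would give $M=w_k^{\mathsf T}p=n_k\|w_k\|^2/N$. Then $\|w_k\|^2/\|w_l\|^2$ would be rational for two centres on different axes, contrary to the transcendence of $\pi$.

For a finite union, repeat generators so that all the semigroups use the same $d$, and build one family of pieces for each. Translate the families, add to each a constant in $[0,1]$, and take the minimum of all the pieces. Choose the translations far enough apart that the centres are distinct and that, for any such constants, only a family's own pieces are active at its origin. All the resonances found above then persist and remain outward.

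Any resonance point is a rational convex combination of centres. These combinations form a countable set that does not depend on the constants. For almost every choice of the constants, no two pieces from different families agree at any point of this set. Every resonance then uses a single family, and so is one of those already found. ∎

**Corollary 2.** *Consider (2) with $d=1$ and the relay force $-q+\operatorname{sign}(q-\theta)$, where $|\theta|<1$. Let $\alpha\triangleq(1+\theta)/2$. Then $N$ is resonant if and only if $N\alpha$ is an integer, and*

$$\rho_N=\min_{1\le k\le N-1}\max\left\{\frac{k-N\alpha}{k},\ \frac{N\alpha-k}{N-k}\right\}.\tag{12}$$

*Every connected graph is AGS if $(1+\kappa_2)\rho_N>1$, and the complete graph is not AGS if $(1+\kappa_2)\rho_N<1$. In particular, for $\theta=0$ and $N$ odd, the condition*

$$\kappa_2>N\tag{13}$$

*is sufficient on every connected graph, and its right side cannot be lowered.*

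*Proof.* The pieces are $U_\pm(p)=\frac12(p\mp1)^2\pm\theta$, so $U_-(p)-U_+(p)=2(p-\theta)$. If $\sigma$ uses $U_+$ exactly $k$ times, then

$$\bar w_\sigma-\theta=2(k-N\alpha)/N,\qquad\|\tilde w_\sigma\|^2=4k(N-k)/N.$$

Substituting in (10) gives (12), and sufficiency is Theorem 2(i).

On the complete graph, (11) holds for every $\sigma$, with $p=\bar w_\sigma$. The agents assigned to $U_+$ lie above $\theta$ exactly when $g>(N\alpha-k)/(N-k)$. The others lie below $\theta$ exactly when $g>(k-N\alpha)/k$. So some nonconstant $\sigma$ is strictly feasible if $g>\rho_N$. Finally, for $\alpha=\frac12$ and $N$ odd, the minimum in (12) is attained at $k=(N\pm1)/2$ and equals $1/(N+1)$. ∎

### Examples

For agent (1) with $\Gamma=I$, as in [6], we have $\kappa(\lambda)=\lambda+\lambda^2$. By (13), any network of odd size is AGS if

$$c>c^*\triangleq\frac{\sqrt{4N+1}-1}{2\lambda_2(L)}.$$

On a path, $\lambda_2(L)=2-2\cos(\pi/N)$. Thus $c\ge21.1$ suffices for nine agents and $c\ge35.3$ for eleven.

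Next, place fifteen wells of equal depth at the fifteenth roots of unity in the plane. Away from the origin at most two pieces are active, and a resonance must sit at the midpoint of two adjacent centres. This gives exactly the even sizes. At the origin, resonances are vanishing sums of roots of unity. Lam and Leung [14] proved that a sum of $N$ $m$-th roots of unity, with repetitions allowed, can vanish if and only if $N$ is a nonnegative integer combination of the primes dividing $m$. For $m=15$ this gives $3,5,6$ and all $N\ge8$. By Theorem 2, strongly coupled complete networks of these agents are AGS for $N=7$ and for no other size.

Finally, apply the construction of Theorem 3 to the generators $6,9,20$. For the resulting six-well agent, every connected network of $43$ nodes is AGS at large gains, and no larger complete network is.

## V. Even networks of bistable relays

At a resonant size the outcome depends on the graph. In this section we take the relay of Corollary 2 with $\theta=0$ and $\Gamma=I$. We identify $\sigma$ with the vector $s=w_\sigma\in\{-1,1\}^N$ and write $G\triangleq(I+K)^{-1}$. Feasibility means $s_i(Gs)_i\ge0$ for all $i$.

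As $c\to\infty$ we have $Gs\to\bar s\mathbf 1$. So, for large $c$, a nonconstant $s$ can be feasible only if it is *balanced*, that is, $\bar s=0$. For balanced $s$,

$$c^2Gs\to y(s)\triangleq(L^+)^2s.$$

By Lemma 4, the network is therefore AGS for all large $c$ provided that

$$\text{every balanced }s\text{ has }s_i\,y_i(s)<0\text{ for some }i.\tag{14}$$

### A. The role of the topology

**Theorem 4.** *Consider (2) with the symmetric relay and $\Gamma=I$.*

*(i) Suppose the weighted graph has an automorphism $\iota$ of order two. Then there is an unsynchronized Filippov equilibrium for every $c\ge0$. If $\iota$ fixes no node, this equilibrium is exponentially stable, and the network is AGS for no $c$.*

*(ii) For even $N\ge6$, the complete graph on $N-1$ nodes with one pendant node attached is AGS for all sufficiently large $c$.*

*Proof.* (i) We use a flipping argument in the style of Hopfield [15]. Consider the vectors $s$ with $s_{\iota(i)}=-s_i$ for all $i$, and with entries $\pm1$ at the nodes not fixed by $\iota$. Choose one that maximises $s^{\mathsf T}Gs$, and set $q=Gs$. Since $G$ commutes with $\iota$, we have $q_{\iota(i)}=-q_i$. In particular, $q_i=s_i=0$ at fixed nodes.

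For any other node $i$, put $\xi=s_i(e_i-e_{\iota(i)})$. Comparing $s$ with the competitor $s-2\xi$ gives

$$2s_iq_i=\xi^{\mathsf T}Gs\ge\xi^{\mathsf T}G\xi>0.$$

So every $s_i$ belongs to the Filippov set of $\operatorname{sign}$ at $q_i$, and $q$ is an unsynchronized equilibrium. If no node is fixed, $s$ is strictly feasible and Lemma 4 applies.

(ii) Let node 1 be the pendant node and node 2 its neighbour. The vectors $(N-2,0,-1,\dots,-1)$ and $(-1,N-1,-1,\dots,-1)$ are eigenvectors of $L$, with eigenvalues $1$ and $N$. Zero-sum vectors supported on $\{3,\dots,N\}$ have eigenvalue $N-1$.

Let $s$ be balanced, with $s_1=1$ without loss of generality. The mean of $s_3,\dots,s_N$ is $\chi=-(1+s_2)/(N-2)\le0$. Expanding $s$ in the three eigenspaces gives, for $i\ge3$,

$$(N-1)\,y_i(s)=-(1-\chi)-\frac{s_2}{N^2}+\frac{s_i-\chi}{N-1}\le-\frac{N-2}{N-1}+\frac1{N^2}<0.$$

As $N-2>N/2$, some $i\ge3$ has $s_i=1$. Hence (14) holds. ∎

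Part (i), applied to reflections, shows that an even path of agents (1) fails on an open set of initial conditions at every gain, in agreement with the simulations in [6]. Applied to odd paths, it shows that "almost" cannot be removed from Theorem 1. Even complete graphs also fall under (i), so by (ii) adding edges can destroy almost global synchronizability at all gains.

### B. Complexity of the even case

**Theorem 5.** *Consider (2) with the symmetric relay and $\Gamma=I$. Given a graph of even size with positive rational weights, it is coNP-hard to decide whether the network is AGS for all sufficiently large $c$.*

*Proof.* Given integers $b_1,\dots,b_n$ with zero sum and $n$ even, it is NP-hard to decide whether

$$\sum_{i\le n}s_i=\sum_{i\le n}b_is_i=0\quad\text{for some }s\in\{-1,1\}^n.\tag{15}$$

Indeed, take an instance of PARTITION [16], double its length by appending zeros, and replace each $b_i$ by $nb_i-\sum_jb_j$.

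Set $N=3n$, $B=1+\sum_i|b_i|$ and $\varepsilon=1/(12NB^2)$. Define $\zeta_i=2+\varepsilon b_i$ for $i\le n$, and $\zeta_i=-1$ for $i>n$. Then $\mathbf 1^{\mathsf T}\zeta=0$, $|\zeta_i|\ge1$ and $2N\le\|\zeta\|^2\le3N$. Let

$$L=NI-\mathbf 1\mathbf 1^{\mathsf T}-\frac{\zeta\zeta^{\mathsf T}}{2+2\varepsilon B}.$$

This matrix has zero row sums and negative off-diagonal entries. It is thus the Laplacian of a connected weighted graph, computable in polynomial time. The vector $\zeta$ is an eigenvector, with eigenvalue $\lambda$ satisfying

$$0<\lambda\le N-\frac N{1+\varepsilon B}\le N\varepsilon B.$$

Vectors orthogonal to $\mathbf 1$ and $\zeta$ have eigenvalue $N$. For balanced $s\in\{-1,1\}^N$,

$$\zeta^{\mathsf T}s=3\sum_{i\le n}s_i+\varepsilon\sum_{i\le n}b_is_i.$$

If (15) holds, extend its solution to a balanced $s$. Then $Ls=Ns$, so $Gs$ is a positive multiple of $s$. By Lemma 4, the network is AGS for no $c$.

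If (15) fails, every balanced $s$ has $|\zeta^{\mathsf T}s|\ge\varepsilon$, and

$$N^2y(s)=s+\left(\frac{N^2}{\lambda^2}-1\right)\frac{\zeta^{\mathsf T}s}{\|\zeta\|^2}\,\zeta.$$

Each entry of the second term has modulus at least $\frac1{2\varepsilon^2B^2}\cdot\frac{\varepsilon}{3N}=2$. So $y(s)$ has the sign pattern of $\zeta$ or of $-\zeta$, neither of which is balanced. Hence (14) holds, and the network is AGS for all large $c$. ∎

## VI. Conclusion

For damped mechanical agents verifying Assumption 1 on connected undirected graphs, resonance of the network size is the only possible obstruction to almost global synchronization by strong linear coupling. Almost every constant bias removes it. For quadratic wells with outward resonances, the obstruction does occur on complete graphs, and the sizes affected can form any finite union of semigroups. For the bistable example of [6], they are the even numbers.

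The proofs rely on an energy function, so the synchronized agents come to rest. They do not cover directed graphs, or self-sustained and chaotic agents such as the Sprott circuits studied in [6]. Whether the size of the network plays a similar role there remains open.

## References

[1] M. di Bernardo, C. J. Budd, A. R. Champneys, and P. Kowalczyk, *Piecewise-Smooth Dynamical Systems: Theory and Applications*. Springer, 2008.

[2] P. DeLellis, M. di Bernardo, and D. Liuzza, "Convergence and synchronization in heterogeneous networks of smooth and piecewise smooth systems," *Automatica*, vol. 56, 2015.

[3] S. Coombes and R. Thul, "Synchrony in networks of coupled non-smooth dynamical systems: Extending the master stability function," *Eur. J. Appl. Math.*, vol. 27, 2016.

[4] L. Dieci and C. Elia, "Master stability function for piecewise smooth Filippov networks," *Automatica*, vol. 152, 2023.

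[5] B. Liu, W. Lu, and T. Chen, "New conditions on synchronization of networks of linearly coupled dynamical systems with non-Lipschitz right-hand sides," *Neural Networks*, vol. 25, 2012.

[6] M. Coraggio, P. DeLellis, S. J. Hogan, and M. di Bernardo, "Synchronization of networks of piecewise-smooth systems," *IEEE Control Syst. Lett.*, vol. 2, 2018; arXiv:2111.06964.

[7] M. Coraggio, P. DeLellis, and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," *Automatica*, vol. 129, 2021; arXiv:1905.05863.

[8] G. Villani and L. Scardovi, "Clustering and synchronization analysis of networks of bistable systems," arXiv:2408.04202, 2024.

[9] K. P. O'Keeffe, "Arithmetic of the sync basin for pulse-coupled oscillators," arXiv:2609.01668, 2026.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

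[11] J. Cortés, "Discontinuous dynamical systems," *IEEE Control Syst. Mag.*, vol. 28, 2008.

[12] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Math. J.*, vol. 45, 1978.

[13] S. Schechtman, "Stochastic subgradient descent on a generic definable function converges to a minimizer," arXiv:2109.02455, 2021.

[14] T. Y. Lam and K. H. Leung, "On vanishing sums of roots of unity," *J. Algebra*, vol. 224, 2000.

[15] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, 1982.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
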